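\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\HS}{\mathrm{HS}}

\title{A Short Proof of Mean Square Stability for\\
Extended PID Control of Uncertain Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic task in the theory of proportional-integral-derivative (PID) control
is to find explicit gains that work for a whole class of uncertain plants.
Recently, Qu and Zhao (2025) did this for nonaffine stochastic integrator
chains of any length $n$, whose drift and diffusion are Lipschitz in the state
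and whose input Jacobian has uniformly positive definite symmetric part. They
proved that positive extended PID gains satisfying $n+1$ quadratic
inequalities give global mean square stability, with a tracking error that
decays exponentially to a level set by the noise at the setpoint. Their proof
has four cases according to $n$, and it relies on the stability criteria of
Routh--Hurwitz and Nie--Xie. In this paper, we prove the same theorem by one
elementary argument for all $n$. The Lyapunov function is obtained by
integration by parts, and it is shown to be positive definite by comparison
with the corresponding function of one order lower. No matrix entry is
computed, and no criterion for polynomial stability is used.
\end{abstract}

\section{Introduction}

PID controllers are usually tuned with little knowledge of the plant. A
mathematical explanation of their success should therefore identify gains that
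are safe for every plant obeying a few coarse bounds. For relative degree two,
Zhao and Guo obtained such results for affine \cite{ZG17} and nonaffine
\cite{ZG22} systems, and Zhang, Zhao and Guo \cite{ZZG} included noise. Exact
gain regions are now known for some deterministic classes of relative degree
at most two \cite{Z26,ZZG26}. For higher relative degree, one adds further
derivatives of the error to the feedback, which gives the extended PID
controller \cite{ZG21}.

Recently, Qu and Zhao \cite[Theorem 1]{QZ} found an explicit set of
stabilizing gains for a class of nonaffine stochastic systems of arbitrary
relative degree $n$. Their argument is the only proof for general $n$ that we
know. Most of it is spent on constructing a Lyapunov matrix and proving that
this matrix is positive definite. For $n=1$ and $n=2$, its minors are checked
directly. For $n=3$, a Routh--Hurwitz inequality is verified. For $n\ge4$, the
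entries are defined by a recursion and bounded by induction, and the nominal
closed loop is shown to be stable by a theorem of Nie and Xie \cite{NX} on
polynomials of degree at least five. In the last two cases, positivity then
comes from Lyapunov's matrix theorem.

In this article, we replace all of this by two observations. First, after a
fictitious gain $k_{n+1}=1/2$ is appended to $k_0,\dots,k_n$, every gain
condition becomes a lower bound on $k_j^2-2k_{j-1}k_{j+1}$. Positivity of
these quantities passes to initial segments of the sequence, so integration by
parts supplies a quadratic form at every order. Second, two consecutive forms
have negative derivatives on a common hyperplane. Minimizing their ratio then
transfers positive definiteness from one form to the next. Stability of the
nominal closed loop is no longer an ingredient of the proof; it comes out as a
consequence.

Several ideas are borrowed. The Lyapunov function that we reach is the one in
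\cite{QZ}, which for $n\le2$ goes back to \cite{ZG22}, and our It\^o estimate
follows \cite{QZ}. Generating Lyapunov functions by integration by parts is
the classical path integral method \cite{B70}, developed further by Willems
and Trentelman \cite{WT}. The comparison step reflects the known fact that all
solutions of a strict Lyapunov inequality have the same inertia \cite{OS}. Our
contribution is the induction on the order, which removes the case analysis
and the stability criteria. None of the results just mentioned is assumed.
Beyond It\^o's formula, we quote only a textbook existence theorem for
stochastic differential equations.

Section 2 describes the system and the assumptions. Section 3 states the
theorem and two propositions that imply it. These are proved in Section 4, and
Section 5 concludes. The existence theorem is recorded in the Appendix.

\section{Mathematical Formulation}

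\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\HS}$ for the
Hilbert--Schmidt norm and $\E$ for expectation. Tuples of vectors are read as
stacked columns. For a quadratic form $H$ in finitely many of the real
variables $y_0,y_1,\dots$, put
\[
DH:=\sum_{i\ge0}y_{i+1}\frac{\partial H}{\partial y_i}.
\]
This is the time derivative of $H$ when $\dot y_i=y_{i+1}$ for all $i$. Given
numbers $k_0,k_1,\dots$, we set $k_{-1}:=0$ and
\[
S_j:=k_0y_0+\dots+k_jy_j,\qquad q_j:=k_j^2-2k_{j-1}k_{j+1}.
\]

\subsection{The Control System}

Let $n\ge1$, and let $B$ be a standard Brownian motion in $\R^m$. The plant
studied in \cite{QZ} is
\begin{equation}\label{plant}
\begin{cases}
\dd x_i=x_{i+1}\,\dd t, & 1\le i\le n-1,\\
\dd x_n=f(x;u)\,\dd t+g(x)\,\dd B_t,
\end{cases}
\end{equation}
with state $x=(x_1,\dots,x_n)\in\R^{nd}$, input $u\in\R^d$ and output $x_1$.
The unknown maps $f:\R^{nd}\times\R^d\to\R^d$ and
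$g:\R^{nd}\to\R^{d\times m}$ are continuous. For a setpoint $y^*\in\R^d$, the
extended PID controller is
\begin{equation}\label{pid}
u(t)=k_0\int_0^te(s)\,\dd s+\sum_{i=1}^nk_ie^{(i-1)}(t),
\qquad e(t)=y^*-x_1(t).
\end{equation}
The target state is $z^*:=(y^*,0,\dots,0)\in\R^{nd}$.

\subsection{Assumptions}

We keep the two assumptions of \cite{QZ}.

\begin{assumption}\label{A1}
There are $L,M\ge0$ such that, for all $x,x'\in\R^{nd}$ and $u\in\R^d$,
\[
|f(x;u)-f(x';u)|\le L|x-x'|,\qquad \|g(x)-g(x')\|_{\HS}\le M|x-x'|.
\]
\end{assumption}

\begin{assumption}\label{A2}
The map $f$ is differentiable in $u$, and
$\frac12\bigl[\frac{\partial f}{\partial u}
+\bigl(\frac{\partial f}{\partial u}\bigr)^{\top}\bigr]\ge I_d$ everywhere.
\end{assumption}

By the mean value theorem for $s\mapsto(u-u')^\top f(x;u'+s(u-u'))$,
Assumption \ref{A2} gives
\begin{equation}\label{mono}
(u-u')^\top\bigl[f(x;u)-f(x;u')\bigr]\ge|u-u'|^2.
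\end{equation}
In particular $|f(z^*;u)|\ge|u|-|f(z^*;0)|$, so $|f(z^*;\cdot)|^2$ has a
minimizer $u^*$. Its gradient $2(\partial f/\partial u)^\top f$ vanishes
there, and $\partial f/\partial u$ is invertible. Hence
\[
f(z^*;u^*)=0,
\]
and by \eqref{mono} this equation determines $u^*$ uniquely.

\section{Global Mean Square Stability}

\begin{definition}
The closed loop \eqref{plant}--\eqref{pid} is \emph{globally stable in mean
square} if, for each $x(0)\in\R^{nd}$, it has a unique strong solution on
$[0,\infty)$ and $\sup_{t\ge0}\E\bigl[|x(t)|^2+|u(t)|^2\bigr]<\infty$.
\end{definition}

The uncertainty enters through the single number
\[
\bar k:=L\sum_{i=0}^nk_i+k_nM^2.
\]
The first proposition, a version of \cite[Proposition 1]{QZ}, reduces
stability to an identity between quadratic forms in real variables.

\begin{proposition}\label{P1}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $k_0,\dots,k_n>0$. Suppose
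that a positive definite quadratic form $V(y_0,\dots,y_n)$ satisfies
\begin{equation}\label{cert}
DV=S_n^2+S_ny_{n+1}-\sum_{j=0}^nc_jy_j^2
\qquad\text{with}\qquad c:=\min_jc_j>\bar k.
\end{equation}
Then the closed loop is globally stable in mean square, and for all $t\ge0$
and $x(0)\in\R^{nd}$,
\begin{equation}\label{bound}
\E|x(t)-z^*|^2\le C_1\bigl[|x(0)-z^*|^2+|u^*|^2\bigr]e^{-\lambda t}
+C_2\|g(z^*)\|_{\HS}^2,
\end{equation}
where $C_1,C_2,\lambda>0$ depend only on $V$ and $(k_0,\dots,k_n,L,M)$.
\end{proposition}

The difficulty lies in finding $V$. For the sake of the induction, we leave
the coefficient of $S_ny_{n+1}$ free and allow $n=0$.

\begin{proposition}\label{P2}
Let $n\ge0$, and let $k_0,\dots,k_{n+1}$ be positive numbers with
$q_0,\dots,q_n>0$. Then there are a positive definite quadratic form
$V(y_0,\dots,y_n)$ and numbers $c_j\ge q_j$, depending only on
$k_0,\dots,k_{n+1}$, such that
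\begin{equation}\label{id}
DV=S_n^2+2k_{n+1}S_ny_{n+1}-\sum_{j=0}^nc_jy_j^2.
\end{equation}
\end{proposition}

Together, the two propositions yield the theorem of Qu and Zhao.

\begin{theorem}[{\cite[Theorem 1]{QZ}}]\label{T}
Let Assumptions \ref{A1} and \ref{A2} hold, and let the positive gains
$k_0,\dots,k_n$ satisfy
\begin{equation}\label{gain}
\min\bigl\{k_0^2,\ \ k_j^2-2k_{j-1}k_{j+1}\ (1\le j\le n-1),\ \
k_n^2-k_{n-1}\bigr\}>\bar k.
\end{equation}
Then the closed loop \eqref{plant}--\eqref{pid} is globally stable in mean
square, and \eqref{bound} holds for all $t\ge0$ and $x(0)\in\R^{nd}$, with
$C_1,C_2,\lambda>0$ depending only on $(k_0,\dots,k_n,L,M)$.
\end{theorem}

\begin{proof}
Put $k_{n+1}=1/2$. Then \eqref{gain} says that $q_j>\bar k\ge0$ for
$0\le j\le n$. So the form given by Proposition \ref{P2} satisfies
\eqref{cert}, and Proposition \ref{P1} applies.
\end{proof}

\begin{remark}
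The nominal closed loop is $\dot y_i=y_{i+1}$ for $0\le i\le n$, with
$y_{n+1}=-S_n$. Along it, \eqref{cert} reads $DV=-\sum_jc_jy_j^2$. This
diagonal derivative and the relation $\partial V/\partial y_n=S_n$ are the two
properties that determine the matrix $P$ of \cite{QZ}. Thus $P$ is the Hessian
of $V$.
\end{remark}

\begin{remark}
The same formula shows that all zeros of $s^{n+1}+k_ns^n+\dots+k_0$ have
negative real part when the gains are positive and satisfy \eqref{gain}. This
is the fact that \cite{QZ} derives from the Routh--Hurwitz and Nie--Xie
criteria. For the location of zeros alone, weaker conditions on the
coefficients are known to suffice \cite{LS,NX,KV}.
\end{remark}

\section{Proof of the Main Results}

\begin{proof}[Proof of Proposition \ref{P1}]
Introduce $Y=(y_0,\dots,y_n)\in\R^{(n+1)d}$ by
\[
(y_1,\dots,y_n)=x-z^*,\qquad y_0(t)=u^*/k_0+\int_0^ty_1(s)\,\dd s,
\]
and write $S(Y)=\sum_{i=0}^nk_iy_i$. Then $u=u^*-S(Y)$, so both $x$ and $u$
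are functions of $Y$. The closed loop becomes
$\dd Y=b(Y)\,\dd t+\sigma(Y)\,\dd B_t$, where
\[
b(Y)=\bigl(y_1,\dots,y_n,f(x;u)\bigr),\qquad
\sigma(Y)=\bigl(0,\dots,0,g(x)\bigr),\qquad b(0)=0.
\]

Extend $V$ to $\R^{(n+1)d}$ by summing it over the $d$ coordinates. Then
$\alpha|Y|^2\le V(Y)\le\beta|Y|^2$, where $\alpha,\beta>0$ are the extreme
eigenvalues of the scalar form. By \eqref{cert},
\begin{equation}\label{vec}
\nabla V(Y)^\top(y_1,\dots,y_n,v)\le|S(Y)|^2+S(Y)^\top v-c|Y|^2
\qquad\text{for all }v\in\R^d.
\end{equation}
Comparing the coefficients of $y_{n+1}$ in \eqref{cert} gives
$\nabla_{y_n}V=S(Y)$, so the Hessian of $V$ with respect to $y_n$ is $k_nI_d$.

Take two points $Y,Y'$, with corresponding pairs $(x,u)$ and $(x',u')$, and
let $Z=Y-Y'$. Since $u-u'=-S(Z)$ and $|x-x'|\le|Z|$, it follows from
\eqref{mono} and Assumption \ref{A1} that
\[
S(Z)^\top\bigl[f(x;u)-f(x';u')\bigr]\le-|S(Z)|^2+L|S(Z)|\,|Z|.
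\]
Apply \eqref{vec} at $Z$ with $v=f(x;u)-f(x';u')$, and use
$|S(Z)|\le|Z|\sum_ik_i$. This gives
\begin{equation}\label{diss}
\nabla V(Z)^\top\bigl[b(Y)-b(Y')\bigr]
\le-\Bigl(c-L\sum_{i=0}^nk_i\Bigr)|Z|^2\le0.
\end{equation}
By Lemma \ref{exist} in the Appendix, there is a unique global strong solution
$Y(t)$.

Now take $Y'=0$ in \eqref{diss}, and note that
$\frac12\|g(x)\|_{\HS}^2\le M^2|Y|^2+\|g(z^*)\|_{\HS}^2$. With
$\lambda:=(c-\bar k)/\beta$, the generator $\mathcal L$ of $Y(t)$ satisfies
\begin{align*}
\mathcal LV=\nabla V^\top b+\tfrac12k_n\|g(x)\|_{\HS}^2
&\le-(c-\bar k)|Y|^2+k_n\|g(z^*)\|_{\HS}^2\\
&\le-\lambda V+k_n\|g(z^*)\|_{\HS}^2.
\end{align*}
Apply It\^o's formula to $e^{\lambda t}V(Y(t))$, stopped when $|Y|$ first
reaches $R$. Taking expectations and letting $R\to\infty$ by Fatou's lemma, we
obtain
\[
\alpha\,\E|Y(t)|^2\le\E V(Y(t))
\le\beta|Y(0)|^2e^{-\lambda t}+\frac{k_n}{\lambda}\|g(z^*)\|_{\HS}^2.
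\]
As $x$ and $u$ are affine in $Y$, their second moments are bounded. Finally,
$|x-z^*|\le|Y|$ and $|Y(0)|^2=|x(0)-z^*|^2+|u^*|^2/k_0^2$. Hence \eqref{bound}
holds with $C_1=(\beta/\alpha)\max\{1,k_0^{-2}\}$ and
$C_2=k_n/(\alpha\lambda)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P2}]
\emph{Step 1.} (Integration by parts) Write $F\equiv G$ if $F-G=DH$ for some
quadratic form $H(y_0,\dots,y_n)$. For $0\le i<j\le n+1$,
\[
y_iy_j=D(y_iy_{j-1})-y_{i+1}y_{j-1}\equiv-y_{i+1}y_{j-1}.
\]
In particular $y_iy_{i+1}\equiv0$. Moving the two indices towards each other,
we see that $y_iy_j\equiv0$ when $j-i$ is odd, and that
$y_{j-l}y_{j+l}\equiv(-1)^ly_j^2$. Therefore
\[
S_n^2+2k_{n+1}S_ny_{n+1}
=\sum_{j=0}^nk_j^2y_j^2+2\sum_{0\le i<j\le n+1}k_ik_jy_iy_j
\equiv\sum_{j=0}^nc_jy_j^2,
\]
where
\[
c_j=k_j^2-2k_{j-1}k_{j+1}+2k_{j-2}k_{j+2}-\cdots,
\]
and terms with an index outside $\{0,\dots,n+1\}$ are omitted. This proves
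\eqref{id} for some quadratic form $V(y_0,\dots,y_n)$.

Since $q_1,\dots,q_n>0$, the ratios $k_{i+1}/k_i$ decrease in $i$, so the
products $k_{j-l}k_{j+l}$ decrease in $l$. The alternating sum $c_j$ is thus
at least $k_j^2-2k_{j-1}k_{j+1}=q_j$.

\smallskip
\emph{Step 2.} (Positivity) We use induction on $n$. For $n=0$, we have
$V=k_0k_1y_0^2$. Let $n\ge1$. The induction hypothesis for $k_0,\dots,k_n$
provides a positive definite form $W(y_0,\dots,y_{n-1})$ and numbers $c_j'>0$
with
\[
DW=S_{n-1}^2+2k_nS_{n-1}y_n-\sum_{j<n}c_j'y_j^2
=S_n^2-k_n^2y_n^2-\sum_{j<n}c_j'y_j^2.
\]
This and \eqref{id} show that
\begin{equation}\label{neg}
DV<0\quad\text{and}\quad DW<0
\qquad\text{whenever } S_n=0 \text{ and } (y_0,\dots,y_n)\ne0.
\end{equation}
The coefficient of $y_{n+1}$ in \eqref{id} is
$\partial V/\partial y_n=2k_{n+1}S_n$. Hence $U:=V-(k_{n+1}/k_n)S_n^2$ does
not involve $y_n$. Let $\mu$ be the minimum of $U/W$ on the unit sphere of
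$\R^n$. Then
\begin{equation}\label{cmp}
V-\mu W\ge\frac{k_{n+1}}{k_n}S_n^2\ge0\qquad\text{on }\R^{n+1}.
\end{equation}
Take a minimizer $(y_0,\dots,y_{n-1})$ and choose $y_n$ so that $S_n=0$. The
nonnegative form $V-\mu W$ vanishes at this point, and therefore so does its
gradient. Thus $DV=\mu\,DW$ there, and \eqref{neg} forces $\mu>0$. Since $W$
and $S_n$ vanish together only at the origin, \eqref{cmp} shows that $V$ is
positive definite.
\end{proof}

\section{Conclusion}

We have reproved the mean square stability theorem of Qu and Zhao with the
same assumptions, gain set and error estimate. Its algebraic core has been
reduced to an integration by parts and a minimization, both valid for every
relative degree. The further results of \cite{QZ}, on extended PD control,
prescribed decay rates and lower bounds for the error, are not treated here.
It would be interesting to know whether comparing consecutive orders can also
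certify larger gain sets, closer to the exact regions known in low order.

\section*{Appendix}

Consider the equation
\begin{equation}\label{sde}
\dd X=b(X)\,\dd t+\sigma(X)\,\dd B_t,\qquad X(0)\in\R^N,
\end{equation}
with continuous coefficients $b:\R^N\to\R^N$ and $\sigma:\R^N\to\R^{N\times m}$.
By the existence theorem for monotone coefficients
\cite[Theorem 3.1.1]{PR}, it has a unique continuous strong solution on
$[0,\infty)$ if, for some constant $K$ and all $X,X'\in\R^N$,
\begin{align*}
2(X-X')^\top[b(X)-b(X')]+\|\sigma(X)-\sigma(X')\|_{\HS}^2&\le K|X-X'|^2,\\
2X^\top b(X)+\|\sigma(X)\|_{\HS}^2&\le K(1+|X|^2).
\end{align*}
We used the following special case.

\begin{lemma}\label{exist}
Let $b$ be continuous and $\sigma$ globally Lipschitz. Suppose that some
positive definite quadratic form $V$ satisfies
$\nabla V(X-X')^\top[b(X)-b(X')]\le0$ for all $X,X'$. Then \eqref{sde} has a
unique continuous strong solution on $[0,\infty)$.
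\end{lemma}

\begin{proof}
After a linear change of coordinates, we may assume that $V(X)=|X|^2$. The
first condition above is then immediate. The second follows from
$X^\top b(X)\le X^\top b(0)$ and the linear growth of $\sigma$.
\end{proof}

\end{document}
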